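# Self-Tuning of Explicit Pseudo-Transient Continuation under a Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract:** We analyze the safeguarded step size control that Kelley and Liao proposed for explicit pseudo-transient continuation. Suppose that the Jacobian at the steady state has positive real eigenvalues, and that the smallest, $\lambda_1$, is simple and at most $4/9$ of the next. Suppose also that the parameter $\epsilon$ of the method makes $\epsilon\lambda_1$ small and $\epsilon\lambda_{\max}\le1.3$. For generic initial data in the basin of attraction and a sufficiently small first step, we prove that the asymptotic convergence factor is $1-\Theta(\sqrt{\epsilon\lambda_1})$. This is the order attained by the best constant step, although the control does not know $\lambda_1$. The safeguards cause the acceleration: without them the factor is exactly $\sqrt{1-\epsilon\lambda_1}$. For symmetric linear problems with the same gap we also bound the number of iterations.

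**Key words:** *pseudo-transient continuation, explicit method, switched evolution relaxation, acceleration*

**Mathematics Subject Classification:** *65H10, 65K10, 65L05*

## 1 Introduction

This paper is about the step size control in explicit pseudo-transient continuation (ΨTC). We show that two safeguards, introduced to keep the step from changing erratically, can change the order of the method's dependence on the condition number.

ΨTC computes the limit $u^*$ of the solution of

$$u'=-F(u);\quad u(0)=u_0, \tag{1.1}$$

where $F:R^N\to R^N$. The usual rule for the pseudo-time step $\delta_n$ is switched evolution relaxation (SER) [13], which keeps $\delta_n\|F(u_n)\|$ constant. In the implicit method, SER turns the iteration into Newton's method as the residual falls [9].

Han and Han [6] proposed an explicit method, which has a second parameter $\epsilon$ and solves no linear systems. Kelley and Liao [10] proved that it converges if $\delta_0$ is small, $\delta_n/\delta_0$ is bounded, and the eigenvalues of $\epsilon F'(u^*)$ lie in $(0,4/3)$. Their implementation uses SER with two safeguards. The step is left alone after a sharp drop in the residual, and it never changes by more than half. They did not analyze this control, and they closed by calling for ways to tune the method adaptively.

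We ask what step size their control actually selects. Let $\lambda_1$ be the smallest eigenvalue of $F'(u^*)$, and put

$$h=\epsilon\lambda_1,\qquad \mathcal R=\limsup_{n\to\infty}\|u_n-u^*\|^{1/n}.$$

If $\epsilon$ is the reciprocal of the largest eigenvalue, then $1/h$ is the ratio of the extreme eigenvalues. Under Assumption 2.1, which includes the gap $\lambda_2\ge\frac94\lambda_1$, and for $h$ below an absolute constant, we prove the following.

1. For all sufficiently small $\delta_0$, the safeguarded iteration converges with $e^{-0.6\sqrt h}\le\mathcal R\le e^{-\sqrt h/11}$. Moreover, $\liminf\delta_n$ is within a factor of three of $\frac12\sqrt{\epsilon/\lambda_1}$, which is the best constant step to leading order (Theorem 2.6).
2. For all sufficiently small $\delta_0$, SER without the safeguards gives $\mathcal R=\sqrt{1-h}$. This is slower than Euler's method with step $\epsilon$ (Theorem 2.7).
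3. For symmetric linear problems, the restriction on $\delta_0/\epsilon$ depends only on the share of the slowest mode in the initial residual, and the iteration count has a bound independent of the dimension (Theorem 2.9).

The mechanism is simple. In the explicit method the product $\delta_n\|F\|$ acts as a speed limit. The iterates overshoot $u^*$ along the slowest eigenvector, and at each overshoot the residual norm dips almost to zero. The safeguards treat the two sides of the dip differently, and so lower the speed limit by a constant factor. This happens once every $\Theta(h^{-1/2})$ iterations. The main difficulty is to show that the other modes never grow enough to fill in the dips.

The square root rate for tuned two-step methods is classical [16], and several methods are designed to reach it without prior tuning. Adaptive Chebyshev iteration [12] estimates the spectrum of a linear problem. Restart schemes [14, 5] have global guarantees for convex minimization, which are stronger than ours where they apply. The closest idea is that of O'Donoghue and Candès [15], who use the oscillation of the slowest mode to time restarts. Their gradient test need not ever fire on a strongly convex function [3]. Ratios of successive residual norms are used in [2, 8] to estimate a convergence rate, from which a momentum parameter is computed. Damping by feedback is studied for gradient systems in [1, 11].

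None of these works covers the control of [10]. Our first two results need no objective function and no symmetry, and the residual may be measured in any norm. We know of no earlier proof of an accelerated rate in that setting for a rule that sees only residual norms. We borrow the passage to a second-order differential equation from [16, 17], and the comparison with Euler's method from [9, 10].

We state the algorithm in § 1.1, prove the results in § 2, and apply them to a convection-diffusion problem in § 3.

### 1.1 Explicit ΨTC with Safeguards

In [10, § 2.4] the step is updated only if the change in the logarithm of the residual norm exceeds $-1/2$, and the update is limited to 50%. We take the logarithm to be natural and the limit to mean $\frac12\le\delta_n/\delta_{n-1}\le\frac32$. If $r$ is the ratio of the new residual norm to the old one, the step is then multiplied by

$$\psi(r)=\begin{cases}1,&0\le r\le e^{-1/2},\\ 3/2,&e^{-1/2}<r<2/3,\\ 1/r,&2/3\le r\le2,\\ 1/2,&2<r\le\infty.\end{cases}$$

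**Algorithm 1** Safeguarded Explicit ΨTC

> $z_0=\delta_0F(u_0)$
> **for** $n=0,1,\dots$ **do**
> $\quad\rho_n=\epsilon\|F(u_n-\vartheta z_n)\|$
> $\quad$**if** $n\ge1$ **then** $\delta_n=\delta_{n-1}\psi(\rho_n/\rho_{n-1})$
> $\quad\omega_n=\delta_n/(\delta_n+\epsilon)$
> $\quad z_{n+1}=\omega_n(\epsilon F(u_n-z_n)+z_n)$
> $\quad u_{n+1}=u_n-z_{n+1}$
> **end for**

The formulas in [10, § 2.4] correspond to $\vartheta=0$, while $\vartheta=1$ needs only one evaluation of $F$ per step. Our results hold for both. We omit the termination test and read a ratio with zero denominator as $\infty$.

The speed limit is $K_n=\delta_n\rho_n/\epsilon$. When $\rho_n>0$,

$$\omega_n=\frac1{1+\rho_n/K_n}. \tag{1.2}$$

We call the safeguards *idle* when $2/3\le\rho_n/\rho_{n-1}\le2$. In that case $K_n=K_{n-1}$. *Plain SER* is the iteration that uses (1.2) with $K_n\equiv K_0$.

## 2 Theory

We first study the slowest mode, treating everything else as a perturbation. We then show that the perturbation stays small. Our assumptions are these.

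**Assumption 2.1.**

1. $F$ is differentiable and $F'$ is locally Lipschitz continuous.
2. The solution of (1.1) converges to $u^*\ne u_0$.
3. $F'(u^*)$ has a simple eigenvalue $\lambda_1>0$. Its other eigenvalues are real and lie in $[\frac94\lambda_1,\,1.3/\epsilon]$.
4. $(u(t)-u^*)/\|u(t)-u^*\|$ converges to an eigenvector $v$ for $\lambda_1$.

We do not require $F'(u^*)$ to be diagonalizable. Given the first three parts, the last fails only on the strong stable manifold of $u^*$, which has codimension one [7].

Write

$$u_n-u^*=x_nv+\hat x_n,\qquad -z_n=w_nv+\hat w_n,\qquad m_n=x_n+\vartheta w_n,$$

where $\hat x_n$ and $\hat w_n$ lie in the invariant subspace belonging to the other eigenvalues. Define $p_n$ and $p_n'$ by

$$w_{n+1}=\omega_n\big(w_n-h(x_n+w_n)+p_n\big),\quad x_{n+1}=x_n+w_{n+1},\quad \rho_n=h|m_n|+p_n'. \tag{2.1}$$

We call $d_n=|p_n|+|p_n'|$ the *defect*.

A mode for which $\epsilon F'(u^*)$ has eigenvalue $k$ evolves, to first order, by

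$$B_\omega(k)(x,w)=(x+\omega U,\ \omega U),\qquad U=w-k(x+w).$$

Note that $B_\omega=(1-\omega)B_0+\omega B_1$. The characteristic polynomial is

$$t^2-(1+\omega-2\omega k)t+\omega(1-k). \tag{2.2}$$

Its value at $t=1$ is $\omega k$. So no constant step gives $B_\omega(h)$ a spectral radius below $1-\sqrt h$. The step $\delta=\epsilon/(2\sqrt{h(1-h)})$ gives a double root $1-\sqrt h+O(h)$.

Let $Q_k(x,w)=kx^2+(1-k/2)w^2$. With $y=x+w$, expansion gives

$$Q_k(x,w)-Q_k(B_1(k)(x,w))=k(w-ky/2)^2+k^2(1-3k/4)y^2. \tag{2.3}$$

Thus $B_1(k)$ is a strict contraction for $Q_k$ if $0<k<4/3$. By convexity, no $B_\omega(k)$ with $0\le\omega\le1$ increases $Q_k$. We will also use the norm

$$|(x,w)|_k^2=kx^2+\max(1-k,\tfrac12)\,w^2.$$

For $k\le1.3$ it is equivalent to $Q_k^{1/2}$, with absolute constants.

An index $n$ is an *arrival* if

$$m_nw_n<0,\qquad 3|w_n|\le|m_n|\le5|w_n|,\qquad 0.565\le|w_n|/K_n\le1.001.$$

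At an arrival the slow mode is a few steps from a change of sign.

In § 2.1 and § 2.2 a parameter $\eta$ bounds the relative size of the defect, and both $h$ and $\eta$ are sufficiently small. There the constants in $O$-terms are absolute, and $o(1)$ tends to zero with $h+\eta$, uniformly in everything else.

### 2.1 Reaching the First Change of Sign

**Lemma 2.2.** *Let $K_{n_0}=K>0$, $x_{n_0}\ge K/h$, and $|w_{n_0}|\le2K$. Suppose that $d_j\le\eta h\max(|x_j|,K)$ for $n_0\le j\le n$, and that none of $n_0,\dots,n-1$ is an arrival. Then $K_n=K$ and $n\le n_0+3x_{n_0}/K$.*

*Proof.* Put $\zeta_j=-w_j/K$ and $\gamma_j=hx_j/K$. While $K_j=K$, $m_j>0$, and $x_j\ge K$, equations (1.2) and (2.1) give

$$|\zeta_{j+1}-1|\le\omega_j\big(|\zeta_j-1|+h|\zeta_j|+\eta\gamma_j\big). \tag{2.4}$$

Suppose that $\gamma_j\ge\sqrt h$ and $|\zeta_j-1|\le3$. Then $\rho_j/K\ge\gamma_j/2$. Since $\omega_j=(1-\omega_j)K/\rho_j$,

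$$|\zeta_{j+1}-1|\le\omega_j|\zeta_j-1|+(1-\omega_j)(8\sqrt h+2\eta).$$

So the bound $|\zeta_j-1|\le3$ persists. Also $\rho_{j+1}/\rho_j=1+o(1)$, and the safeguards are idle.

For the first $1/(8h)$ steps we have $\gamma_j\ge1/2$, and hence $\omega_j\le4/5$. It follows that $\zeta_j\ge1/2$ after $O(1)$ steps, and that $\zeta_j=1+o(1)$ by the time $\gamma_j$ falls below $\sqrt h$.

Each later step adds $O(h+\eta\sqrt h)$ to the bound in (2.4). So $\zeta_j=1+o(1)$ during the $O(h^{-1/2})$ steps that remain until $m_j\le5|w_j|$. In these steps $m_j$ decreases by $K(1+o(1))$ at a time, and the residual ratios lie in $[\frac45-o(1),1+o(1)]$. The safeguards therefore stay idle, and the first index with $m_j\le5|w_j|$ is an arrival. The total number of steps is at most $2x_{n_0}/K+O(1)$. □

### 2.2 One Oscillation

The next lemma is the only place where the safeguards act.

**Lemma 2.3.** *Let $n$ be an arrival, and let $d_j\le\eta hK_n$ for $n\le j\le n+10$. For these $j$,*

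$$1-\omega_j=O(h),\quad w_j=w_n(1+O(h)),\quad m_j=m_n+(j-n)w_n+O(hK_n). \tag{2.5}$$

*Moreover,*

$$\frac5{28}-o(1)\le\frac{K_{n+10}}{K_n}\le\frac{63}{104}+o(1). \tag{2.6}$$

*Proof.* We have $\epsilon/\delta_n=\rho_n/K_n=O(h)$, and each update at most halves $\delta$. This and (2.1) give (2.5).

Let $\phi$ be the fractional part of $|m_n/w_n|$. Up to errors $o(1)$, the numbers $\rho_j/(h|w_n|)$ are

$$\dots,\ 3+\phi,\ 2+\phi,\ 1+\phi,\ \phi,\ 1-\phi,\ 2-\phi,\ 3-\phi,\ \dots$$

Let $r_1,\dots,r_4$ be the four ratios between the terms $2+\phi$ and $2-\phi$. Every other ratio $r$ is within $o(1)$ of $[2/3,2]$, and so multiplies $K$ by $r\psi(r)=1+o(1)$.

Since $r_2\le\frac12+o(1)$, we have $\psi(r_2)=1$. Since $r_4\ge2-o(1)$, we have $\psi(r_4)=\frac12+o(1)$. Hence

$$\frac{K_{n+10}}{K_n}=f(\phi)\psi(r_1)\psi(r_3)+o(1),\qquad f(\phi)=\frac{2-\phi}{2(2+\phi)}.$$

The function $f$ decreases, and $f(\phi)\phi/(1-\phi)$ increases. To deal with the jump in $\psi$ we use

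$$\max\{\tfrac12,\min(1,1/r)\}\le\psi(r)\le\min\{\tfrac32,\max(\tfrac12,1/r)\}.$$

Both bounds are continuous on $[0,\infty]$. At a cost of $o(1)$, we may therefore evaluate them at $(1-\phi)/\phi$ in place of $r_3$.

For the upper estimate use $\psi(r_1)\le3/2$. The resulting bound is at most $3/8$ on $[0,\frac13]$, increases on $[\frac13,\frac35]$, and decreases afterwards. Its maximum is $\frac94f(\frac35)=\frac{63}{104}$.

For the lower estimate use $\psi(r_1)\ge1$. On $[0,\frac12]$ the resulting bound has minimum $\frac12f(\frac13)=\frac5{28}$. On $[\frac12,\frac23]$ it is at least $f(\frac23)=\frac14$. If $\phi\ge\frac23$, then $r_1\ge\frac58-o(1)>e^{-1/2}$. In that case $\psi(r_1)=\frac32+o(1)$, and the bound becomes $\frac32f(1)=\frac14$. □

Between changes of sign, the scaled slow mode follows the oscillator

$$Y'=V,\quad V'=-Y(1+V);\qquad Y(0)=0,\quad V(0)=a>0. \tag{2.7}$$

The quantity $Y^2/2+V-\log(1+V)$ is conserved. So $Y$ rises to a maximum $\bar Y$, where $\bar Y^2=2(a-\log(1+a))$. It then falls to zero at a time $T$, with $V(T)=-b\in(-1,0)$.

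Put $\mu=(a+b)/2$. Since $(\log(1+V))'=-Y$, the conservation law gives

$$\int_0^TY\,dt=\log\frac{1+a}{1-b}=2\mu. \tag{2.8}$$

Solving for $a$ and $b$, we find

$$a=\mu(1+L),\qquad b=\mu(1-L),\qquad L=\coth\mu-1/\mu.$$

The functions $a$, $b$, $L$, and $\bar Y$ increase with $\mu$. As $\mu$ runs over $[0.75,3.3]$, $a$ runs from $0.9308\ldots$ to $5.6089\ldots$, and $b$ runs from $0.5691\ldots$ to $0.9910\ldots$.

**Lemma 2.4.** *If $0.75\le\mu\le3.3$, then $0.73<\bar Y<2.736$, $\pi\le T<5.1$, and*

$$e^{-\mu}\left(\frac{3+\bar Y}{3-\bar Y}\right)^{1/2}<\frac ba. \tag{2.9}$$

*Proof.* Let $\chi=\mu-\log(a/b)$. Then (2.9) says that $\bar Y<3\tanh\chi$. From $L'=1-L^2-2L/\mu$ we obtain

$$\frac{d\bar Y^2}{d(\mu^2)}=1-L^2,\qquad \frac{d\chi}{d\mu}=\frac{4L}{\mu(1-L^2)}-1.$$

The first formula shows that $\bar Y^2$ is concave in $\mu^2$. For the second, expansion in powers of $\mu$ gives

$$\frac{L}{\mu(1-L^2)}=\frac{\sum_{j\ge2}(j-1)(2\mu)^{2j}/(2j)!}{\sum_{j\ge2}(2j-1)(2\mu)^{2j}/(2j)!}.$$

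A quotient of power series with positive coefficients increases if the quotients of the coefficients do [4]. Hence $\chi$ is convex.

Tangents at $\mu=1,2,3$, with coefficients rounded in the safe direction, now give the following bounds.

| Range of $\mu$ | $\bar Y^2\le$ | $\chi\ge$ | Left endpoint | Right endpoint |
|---|---|---|---|---|
| $[0.75,1.5]$ | $0.047+0.903\mu^2$ | $0.388\mu-0.036$ | $0.745<0.748$ | $1.442<1.492$ |
| $[1.5,2.5]$ | $0.495+0.712\mu^2$ | $0.510\mu-0.223$ | $1.449<1.483$ | $2.224<2.347$ |
| $[2.5,3.3]$ | $1.502+0.549\mu^2$ | $0.631\mu-0.522$ | $2.222<2.351$ | $2.736<2.746$ |

The last two columns compare the resulting upper bound for $\bar Y$ with the resulting lower bound for $3\tanh\chi$. On each range the former is convex and the latter is concave, so it is enough to check the endpoints. This proves (2.9) and the upper bound on $\bar Y$. The lower bound follows from the value $\bar Y=0.738\ldots$ at $\mu=0.75$.

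Multiplying $Y''+YY'+Y=0$ by $Y$ and integrating gives $\int_0^TY'^2=\int_0^TY^2$. Wirtinger's inequality then implies $T\ge\pi$.

Finally, define $\xi$ by $\xi^2/2=V-\log(1+V)$, with the sign of $V$. Then $(Y,\xi)=\bar Y(\sin\theta,\cos\theta)$ and $T=\int_0^\pi(\xi/V)\,d\theta$. For $V>0$ we have $\xi/V\le1$. For $V<0$ the series of the logarithm gives

$$\xi^2/V^2-\xi^2\le1+\tfrac23|V|-\tfrac12V^2\le\tfrac{11}9.$$

By Jensen's inequality, $T\le\frac\pi2\big(1+(\frac{11}9+\frac12\bar Y^2)^{1/2}\big)<5.1$. □

Inequality (2.9) is what makes the other modes decay faster than the slow one.

**Theorem 2.5.** *There are absolute constants $h_0,\eta>0$ and $q<1$ with the following property. Let $h\le h_0$, let $n$ be an arrival, and let $d_j\le\eta hK_n$ for $n\le j\le n+6/\sqrt h$. Then there is an arrival $n^+$ such that*

$$3.1\le(n^+-n)\sqrt h\le5.2,\qquad 0.17\le K_{n^+}/K_n\le e^{-1/2}, \tag{2.10}$$

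$$\tfrac13\le\frac{\sqrt h}{\epsilon}\min_{n\le j\le n^+}\delta_j\le\tfrac32,\qquad \max_{n\le j\le n^+}\big(\sqrt h|x_j|+|w_j|\big)=O(K_n), \tag{2.11}$$

*and, for every $k\in[\frac94h,1.3]$,*

$$\big|B_{\omega_{n^+-1}}(k)\cdots B_{\omega_n}(k)\big|_k\le q\,|w_{n^+}/w_n|. \tag{2.12}$$

*Proof.* By symmetry we may assume that $w_n>0$. Put $K'=K_{n+10}$ and $a=w_{n+10}/K'$. By Lemma 2.3,

$$0.9326-o(1)\le a\le5.6056+o(1).$$

So Lemma 2.4 applies to the solution of (2.7) with this $a$.

Let $Y_j=\sqrt h\,x_j/K'$, $V_j=w_j/K'$, and $t_j=(j-n-10)\sqrt h$. While $m_j>0$, the safeguards are idle, and $(Y_j,V_j)$ is bounded, (1.2) and (2.1) give

$$V_{j+1}=V_j-\sqrt h\,Y_j(1+V_j)+O(h),\qquad Y_{j+1}=Y_j+\sqrt h\,V_j+O(h).$$

This is Euler's method for (2.7) with step $\sqrt h$, and $Y_{n+10}=O(\sqrt h)$. Hence $(Y_j,V_j)=(Y,V)(t_j)+O(\sqrt h)$ on bounded time intervals. Also

$$\rho_j=hm_j+O(\eta hK'),\qquad m_{j+1}-m_j=K'\big(V(t_j)+O(\sqrt h)\big). \tag{2.13}$$

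These estimates keep the safeguards idle. Near $t=0$, $m_j$ grows from at least $(5-o(1))aK'$ in increments of at most $(a+o(1))K'$. Away from $0$ and $T$, $m_j/K'$ is of order $h^{-1/2}$. Near $T$, $m_j$ falls by $|w_j|(1+o(1))$ per step, and we let $n^+$ be the first index there with $m_j\le5|w_j|$. All residual ratios from $n+10$ to $n^+$ then lie in $[\frac45-o(1),\frac65+o(1)]$.

Thus $K_{n^+}=K'$, $t_{n^+}=T+o(1)$, and $|w_{n^+}|/K'=b+o(1)$. In particular $n^+$ is an arrival. Since $63/104<e^{-1/2}$, (2.10) holds. The smallest step in the cycle is $\epsilon/(\sqrt h(\bar Y+o(1)))$, and (2.11) follows. We also have

$$|w_{n^+}/w_n|=b/a+o(1). \tag{2.14}$$

It remains to prove (2.12). Put $g_j=1-\omega_j$. For $j\ge n+10$, (1.2) and (2.13) give

$$g_j=\sqrt h\,Y(t_j)+O(h),\qquad g_{j+1}-g_j=h\big(V(t_j)+o(1)\big). \tag{2.15}$$

For $j\le n+10$, and for $j=n^+$, we have $g_j=O(h)$.

Suppose first that $\frac12\le k\le1.3$. The matrices $B_1(k)$ form a compact family with spectral radii below one. The product in (2.12) has at least $3/\sqrt h$ factors, each equal to $B_1(k)+O(\sqrt h)$. Its norm is therefore $o(1)$.

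Now let $\frac94h\le k\le\frac12$. Put $s=\sqrt k$ and $c=\sqrt{1-k}$. In the coordinates $X=sx$, $W=cw$, one step is

$$X^+=c(cX+sW)-gs(cW-sX),\qquad W^+=(1-g)c(cW-sX).$$

For $g=0$ this is $c$ times a rotation. Let $E=X^2+W^2=|(x,w)|_k^2$ and $P=XW$. Since $g=O(\sqrt h)$ and $\sqrt h\le s$,

$$E^+=(1-s^2)E-2gW^2+O(s\sqrt h)E,$$

$$P^+=(1-g)P+s(W^2-X^2)+O(s^2)E.$$

As is usual for damped oscillators, we add a cross term and set $\tilde E=E+gP/s$. We have $g/(2s)\le\bar Y/3+o(1)<0.92$, so $\tilde E$ is uniformly equivalent to $E$. With $\Delta=g^+-g=O(h)$, the last two formulas give

$$\tilde E^+=(1-g)\tilde E+\Delta P/s-s^2E+O(s\sqrt h)E.$$

The last two terms add up to at most $O(h)E$, because $-s^2+Cs\sqrt h\le C^2h/4$. From $2|P|\le E$ we get

$$-\frac{\tilde E}{2s-g}\le\frac Ps\le\frac{\tilde E}{2s+g}.$$

The gap enters through $2s\ge3\sqrt h$. Writing $\Delta_\pm=\max(\pm\Delta,0)$, we conclude that

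$$\log\frac{\tilde E^+}{\tilde E}\le-g+\frac{\Delta_+}{3\sqrt h+g}+\frac{\Delta_-}{3\sqrt h-g}+O(h).$$

Sum over the cycle. The first ten steps contribute $O(\sqrt h)$, and $\tilde E=E(1+O(\sqrt h))$ at both ends. By (2.15) and (2.8),

$$\log\frac{E_{n^+}}{E_n}\le\int_0^T\Big(-Y+\frac{V_+}{3+Y}+\frac{V_-}{3-Y}\Big)dt+o(1)=-2\mu+\log\frac{3+\bar Y}{3-\bar Y}+o(1).$$

Inequality (2.9) is strict on a compact interval. Together with (2.14) it gives (2.12) with an absolute $q<1$. □

From now on $\eta$ is fixed, small enough for both Lemma 2.2 and Theorem 2.5. We will reduce the absolute constant $h_0$ when needed.

### 2.3 The Rate of Convergence

We can now join the initial phase of the iteration to the oscillations.

**Theorem 2.6.** *Let Assumption 2.1 hold and let $h=\epsilon\lambda_1\le h_0$. For all sufficiently small $\delta_0>0$, the iterates of Algorithm 1 converge to $u^*$, and*

$$e^{-0.6\sqrt h}\le\mathcal R\le e^{-\sqrt h/11},\qquad \tfrac13\sqrt{\epsilon/\lambda_1}\le\liminf_{n\to\infty}\delta_n\le\tfrac32\sqrt{\epsilon/\lambda_1}.$$

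*Proof.* Constants may now depend on the problem and on $\epsilon$, but not on $\delta_0$. Write $K=K_0$, which is of order $\delta_0$.

Let $\hat A$ be the restriction of $\epsilon F'(u^*)$ to the complementary invariant subspace. Choose a scaled Jordan basis in which $\hat A=\operatorname{diag}(k_i)+\mathcal N$. We may take $\mathcal N$ as small as we like, and the size needed below depends only on $h$ and the $k_i$. Let $|\cdot|$ be the Euclidean norm in this basis, and put

$$S_n=\Big(\sum_i|(\hat x_{n,i},\hat w_{n,i})|_{k_i}^2\Big)^{1/2},\qquad M_n=|x_n|+|w_n|+S_n.$$

If $M_n\le1$, Taylor's theorem gives $\hat x_{n+1}=\hat x_n+\hat w_{n+1}$ with

$$\hat w_{n+1}=\omega_n\big(\hat w_n-\hat A(\hat x_n+\hat w_n)+O(M_n^2)\big). \tag{2.16}$$

It also gives, whatever the value of $\omega_n$,

$$d_n\le C(S_n+M_n^2),\quad M_{n+1}\le CM_n,\quad S_{n+1}\le C(S_n+M_n^2). \tag{2.17}$$

*Step 1: following the flow.* Fix $t_*>0$. On a compact tube around $u([0,t_*])$, $\|F\|$ is bounded above and away from zero. We have

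$$z_{n+1}=(1-\omega_n)\delta_nF(u_n-z_n)+\omega_nz_n.$$

By induction, while the iterates stay in the tube, $\delta_n$ is of order $\delta_0$, $z_n=O(\delta_0)$, and the residual ratios are $1+O(\delta_0)$. So the safeguards are idle and $z_{n+1}=\delta_nF(u_n)+O(\delta_0^2)$. By the convergence of Euler's method, some $u_n$ is within $O(\delta_0)$ of $u(t_*)$.

*Step 2: staying near the slow direction.* Take $|\mathcal N|\le h/4$, so that $|I-\omega\hat A|\le1-2h\omega$ for $\omega\le\frac12$. Fix $\theta>0$ with $\theta|I-\hat A|\le h/4$, and let $J_n=\max(|\hat x_n|,|\hat w_n|/\theta)$. For small $\omega_n$, (2.16) gives

$$J_{n+1}\le(1-\tfrac74h\omega_n)J_n+C\omega_nM_n^2. \tag{2.18}$$

Let $\sigma>0$ be small. By part 4 of Assumption 2.1 and Step 1, if $t_*$ is large and $\delta_0$ is small, there is an index at which

$$K_n=K,\qquad 0<x_n<\sigma^2,\qquad |w_n|\le2K,\qquad J_n\le\sigma x_n. \tag{2.19}$$

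At this index $x_n/K\to\infty$ as $\delta_0\to0$. The constants below do not depend on $\sigma$.

Suppose that (2.19) holds and $x_n\ge RK$, with $R$ large. Then $\rho_n=hx_n(1+O(R^{-1}+\sigma))$ and $\omega_n=O(R^{-1})$. Consequently

$$w_{n+1}=-\omega_nhx_n\big(1+O(R^{-1}+\sigma)\big)=-K\big(1+O(R^{-1}+\sigma)\big).$$

Hence $(1-\frac54h\omega_n)x_n\le x_{n+1}<x_n$. Since $C\sigma^2\le h\sigma/2$, (2.18) yields $J_{n+1}\le\sigma x_{n+1}$. The residual ratio is close to one, so (2.19) holds at $n+1$.

Fix such an $R\ge2+1/h$, independent of $\sigma$. At the first subsequent index $n_0$ with $x_{n_0}<RK$ we have

$$K_{n_0}=K,\quad K/h\le x_{n_0}<RK,\quad |w_{n_0}|\le2K,\quad S_{n_0}\le C\sigma K. \tag{2.20}$$

*Step 3: the first arrival.* By (2.17), both $S_n$ and $d_n$ are at most $C(\sigma+K)K$ during the next $3R+1$ steps. For small $\sigma$ and $K$ this is below $\eta hK$. Lemma 2.2 then gives an arrival $n_1$ with $K_{n_1}=K$ and $S_{n_1}/|w_{n_1}|\le C(\sigma+K)$.

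*Step 4: the oscillations continue.* At an arrival $n$ put $\Sigma_n=S_n/|w_n|$. If $\Sigma_n$ and $K_n$ are small, then (2.17) gives

$$M_j\le CK_n,\qquad d_j\le C(\Sigma_n+K_n)K_n\le\eta hK_n$$

for the next $6/\sqrt h$ steps. So Theorem 2.5 applies.

The length of the cycle is bounded, and $|w_{n^+}/w_n|$ is bounded away from zero. If $\mathcal N$ was chosen small enough, (2.12) and (2.16) therefore imply

$$\Sigma_{n^+}\le\frac{1+q}2\,\Sigma_n+CK_n.$$

Since $K_{n^+}<K_n$, the bound $\Sigma_n\le C'(\sigma+K)$ persists from one arrival to the next. We fix $\sigma$ small and then take $\delta_0$ small. Theorem 2.5 now applies indefinitely.

Throughout a cycle starting at $n$ the error is at most $CK_n$, and at its start $|x_n|\ge K_n$. The bounds on $\mathcal R$ follow from (2.10), because $0.5/5.2>1/11$ and $\log(1/0.17)/3.1<0.6$. The bounds on $\delta_n$ follow from (2.11). □

### 2.4 Removing the Safeguards

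**Theorem 2.7.** *Let Assumption 2.1 hold and let $h\le h_0$. For all sufficiently small $\delta_0>0$, plain SER converges to $u^*$ with $\mathcal R=\sqrt{1-h}$.*

*Proof.* The safeguards were idle in Steps 1 and 2 above, so plain SER also reaches (2.20). Renumber so that $n_0=0$. Let $\mathcal B_\omega$ be the linearized step for the whole state.

Use the norm whose square is the sum of the forms $Q_k$ over all coordinates. In it $\mathcal B_0$ is nonexpansive, and by (2.3) $\mathcal B_1$ is a strict contraction if $\mathcal N$ is small. The nonlinear terms are $O(\omega_nM_n^2)$. So, for small $K$, each step multiplies the norm of the state by at most $1-c\omega_n$, with $c>0$.

It follows that $\rho_n\le CK$. Hence $\omega_n$ is bounded away from zero and $M_n/K$ decays geometrically, both uniformly in $\delta_0$. In particular,

$$\sum_n(1-\omega_n)\le\sum_n\rho_n/K\le C,\qquad\sum_nM_n\le CK. \tag{2.21}$$

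Let $r=\sqrt{1-h}$. By (2.2), the spectral radius of $B_1(k)$ is $\sqrt{1-k}$ for $k\le1$, and is below $0.93$ for $1\le k\le1.3$. Also $B_1(h)$ is $r$ times an isometry of $|\cdot|_h$. So there is a norm in which $\mathcal B_1$ has norm $r$. In that norm a step multiplies the size of the state by at most $r+C(1-\omega_n+M_n)$. By (2.21), $M_n\le CKr^n$.

For the lower bound put $\alpha_n=r^{-n}|(x_n,w_n)|_h$. Since $\det B_\omega(h)=\omega r^2$ and $\omega_n$ is bounded away from zero,

$$|B_{\omega_n}(h)^{-1}|_h\le r^{-1}\big(1+C(1-\omega_n)\big).$$

Therefore

$$\alpha_{n+1}\ge\frac{\alpha_n}{1+C(1-\omega_n)}-CK^2r^n.$$

By (2.20) and (2.21), $\alpha_n\ge c'K-CK^2$ for all $n$, with $c'>0$. This bound is positive for small $K$. Since $w_n=x_n-x_{n-1}$, we obtain $\mathcal R\ge r$. □

### 2.5 Symmetric Linear Problems

Theorem 2.6 does not say how small $\delta_0$ must be. For symmetric linear problems we can say this, using a comparison between modes. Its proof uses the classical device of dividing by a positive solution. In this section all constants are absolute.

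**Lemma 2.8.** *Let $h\le h_0$, $D=1/(5\sqrt h)$, $\delta_0\le\epsilon$, and $\delta_j\le\epsilon D$ for $j<n$. Let $(x_j^k,w_j^k)$ be generated by the matrices $B_{\omega_j}(k)$ from $(1,-k\delta_0/\epsilon)$. Then, for $j\le n$, the sequence $x_j^h$ is positive and decreasing, $0<-w_j^h\le\sqrt h\,x_j^h$, and*

$$Q_k(x_j^k,w_j^k)\le Ck\,(x_j^h)^4\qquad\text{for }\tfrac94h\le k\le1.3.$$

*Proof.* Let $k_0=\frac94h$. For $k\in\{h,k_0\}$ put $\ell_j^k=-w_j^k/x_j^k$. With $f=\omega((1-k)\ell+k)$, one step gives

$$\ell^+=\frac f{1-f},\qquad x^+=\frac x{1+\ell^+}.$$

Initially $0<\ell\le2kD$. This persists, because $\omega\le D/(1+D)$ and $2kD(2D+1)\le1$ imply

$$\frac1f-1\ge\frac1{2kD}+\frac1{2kD(2D+1)}-1\ge\frac1{2kD}.$$

The inequality $\ell^{k_0}\ge2.2\,\ell^h$ also holds initially. It implies the same inequality for $f$, and hence for $\ell^+$, since $\ell^h\le1/55$. As $1+2.2\ell^h\ge(1+\ell^h)^2$, we get $x_j^{k_0}\le(x_j^h)^2$.

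Now write $\Lambda=x^{k_0}$ and $\ell=\ell^{k_0}$. For $k_0\le k\le1.3$ define $X$, $W$, and $\tilde k$ by

$$x^k=\Lambda X,\qquad x^k+w^k=\Lambda(1-\ell)(X+W),\qquad 1-\tilde k=\frac{1-k}{1-k_0}.$$

Then $0\le\tilde k<4/3$. Put $U=W-\tilde k(X+W)$ and $1-\tilde\omega=(1-\omega)\Lambda/\Lambda^+$, so that $0<\tilde\omega\le\omega$. The relations $x^+=(1-\omega)x+\omega(1-k)(x+w)$ and $w^+=x^+-x$ become

$$X^+=X+\tilde\omega U,\qquad W^+=\frac{1+\ell^+}{1-\ell^+}\,\tilde\omega U.$$

Since $\ell^+\le0.9\sqrt h$, the square of the fraction is at most $1+1/D$. Hence $(W^+)^2\le\tilde\omega U^2$. By convexity and (2.3),

$$Q_{\tilde k}(X^+,W^+)\le(1-\tilde\omega)Q_{\tilde k}(X,0)+\tilde\omega Q_{\tilde k}(X+U,U)\le Q_{\tilde k}(X,W).$$

Initially $X=1$ and $|W|\le\tilde k$. So $X^2\le3$ and $W^2\le9\tilde k$ at every step. (If $\tilde k=0$, then $X\equiv1$ and $W\equiv0$.) Finally, $w^k=\Lambda((1-\ell)W-\ell X)$ and $\ell^2\le k$, which gives $Q_k(x^k,w^k)\le Ck\Lambda^2$. □

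**Theorem 2.9.** *There are absolute constants $c_0,C_0>0$ for which the following holds. Let $F(u)=A(u-u^*)$ with $A$ symmetric positive definite, and use the Euclidean norm. Let the smallest eigenvalue $\lambda_1$, of any multiplicity, satisfy $h=\epsilon\lambda_1\le h_0$, and let the others lie in $[\frac94\lambda_1,1.3/\epsilon]$. Let $\beta\|F(u_0)\|>0$ be the norm of the projection of $F(u_0)$ onto the eigenspace of $\lambda_1$.*

*If $0<\delta_0\le c_0\beta^2\epsilon$ and $0<\tau\le1$, then Algorithm 1 satisfies $\|F(u_n)\|\le\tau\|F(u_0)\|$ for all*

$$n\ge\frac{C_0}{\delta_0\lambda_1}+\frac{11}{\sqrt{\epsilon\lambda_1}}\log\frac1\tau.$$

*Proof.* The components in the eigenspace of $\lambda_1$ remain parallel to one unit vector $v$. So (2.1) applies, with $p_n=0$ and $x_0>0$. Put $G=\epsilon\|F(u_0)\|$, $K=K_0$, and $\gamma_n=hx_n/K$. Then $hx_0=\beta G$, and $K$ is within a factor of two of $\delta_0G/\epsilon$.

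In an orthonormal eigenbasis let

$$Z_n^2=\sum_ik_iQ_{k_i}(\hat x_{n,i},\hat w_{n,i}).$$

Then $d_n\le CZ_n$, and $Z_n$ is nonincreasing by (2.3). Let $n^*\le\infty$ be the first index with $\delta_n>\epsilon D$. For $n\le n^*$, Lemma 2.8 gives

$$Z_n\le CG(x_n/x_0)^2\le Cc_0K\gamma_n^2,\qquad K\gamma_n/2\le\rho_n\le CGx_n/x_0. \tag{2.22}$$

For small $c_0$ we have $\gamma_0\ge100$. While $\gamma_n\ge100$, the relations $K_n=K$ and $\|z_n\|\le2K$ persist. Indeed, they imply $\rho_n\ge50K$, $\delta_n\le\epsilon/50$, and

$$\|z_{n+1}\|\le K\,\frac{\rho_n+4.6K}{\rho_n+K}\le2K,\qquad|\rho_{n+1}-\rho_n|\le8K.$$

In this phase (2.22) also gives

$$\frac{x_n-x_{n+1}}{x_0}\ge\frac{\omega_nhx_n}{x_0}\ge\frac{hK}{CG}.$$

So the first index $n_0$ with $\gamma_n<100$ satisfies $n_0\le C/(\delta_0\lambda_1)$, and $\gamma_{n_0}\ge99$.

For $n_0\le n\le n^*$ and small $c_0$, (2.22) gives $d_n\le\eta hx_n$. No such $n$ is an arrival, because $|w_n|\le\sqrt h\,x_n$. By Lemma 2.2, $n^*$ is finite and $K_{n^*}=K$. Thus $\rho_{n^*}<K/D$ and $\gamma_{n^*}\le10\sqrt h$. Consequently

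$$Z_n\le Cc_0hK\qquad\text{for all }n\ge n^*.$$

Lemma 2.2 therefore continues to apply. It gives an arrival $n_1\le n_0+300/h\le C_0/(\delta_0\lambda_1)$ with $K_{n_1}=K$.

Let $Z_n'$ be defined like $Z_n$, with $|\cdot|_k^2$ in place of $Q_k$. By (2.12), $Z_n'/|w_n|$ decreases over every cycle to which Theorem 2.5 applies. By induction, $Z_n\le Cc_0hK_n$ at each successive arrival, so the theorem applies to every cycle if $c_0$ is small.

After $j$ complete cycles, (2.10) and (2.11) give $\epsilon\|F(u_n)\|\le C\sqrt h\,Ke^{-j/2}$. For small $c_0$ this is at most $G\exp(-(n-n_1)\sqrt h/11)$. □

## 3 Convection-Diffusion Example

We verify Assumption 2.1 for a nonlinear problem whose Jacobian is not symmetric. Consider

$$-u_{xx}+4u_x+u^3=1;\qquad u(0)=u(1)=0.$$

Discretize by central differences with mesh width $H$, and let $F$ be the residual. Take $u_0=0$ and $\epsilon=H^2/4$.

The convection matrix is skew-symmetric, so $F$ is strongly monotone. The flow therefore converges exponentially to the unique root $u^*$. For $H<1/2$ the off-diagonal entries of $F'$ are nonpositive, and the flow preserves order. Comparison with the constant vectors $0$ and $1$ shows that $0\le u(t)\le u^*\le1$.

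The linear part of $F$ has eigenvalues

$$2H^{-2}\big(1-\sqrt{1-4H^2}\cos j\pi H\big),$$

and the $j$th tends to $j^2\pi^2+4$ as $H\to0$. The Jacobian at $u^*$ adds a diagonal matrix with entries in $[0,3]$. A diagonal similarity makes the sum symmetric. So, on fine meshes, the eigenvalues are real and

$$13.8<\lambda_1<17,\qquad\lambda_2>43,\qquad\epsilon\lambda_N<1+\tfrac34H^2.$$

This is part 3 of the assumption.

For part 4, let $y(t)=u^*-u(t)\ge0$, and let $l$ be a positive left eigenvector for $\lambda_1$. Then $l^Ty$ is comparable to $\|y\|$, and

$$(l^Ty)'=(-\lambda_1+O(\|y\|))\,l^Ty.$$

Hence $e^{\lambda_1t}l^Ty$ has a positive limit. By variation of constants, the other components of $y$ are $o(e^{-\lambda_1t})$.

Theorems 2.6 and 2.7 now apply on every sufficiently fine mesh, with $\delta_0$ small enough for that mesh. Asymptotically, Algorithm 1 needs at most $14/H$ iterations for each decimal digit of accuracy. Plain SER needs more than $1/H^2$.

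## 4 Conclusions

For ill-conditioned problems with a gap above the smallest eigenvalue, and with a small first step, the control of [10] already tunes explicit ΨTC. It finds the scale $\sqrt{\epsilon/\lambda_1}$ from residual norms alone, and its asymptotic rate is within a constant factor of the best rate for a constant step. Plain SER does not accelerate on the same problems.

The results have limits. The choice of $\epsilon$ still requires a bound on the largest eigenvalue. The initial phase is not accelerated, and the first term of the bound in Theorem 2.9 is at least of order $1/h$. We have not shown that the ratio $9/4$ is necessary, and we have not treated clustered smallest eigenvalues, large first steps, or bound constraints.

## References

[1] H. Attouch, R.I. Boţ and E.R. Csetnek, Fast optimization via inertial dynamics with closed-loop damping, arXiv:2008.02261, 2020.

[2] C. Austin, S. Pollock and Y. Zhu, Dynamically accelerating the power iteration with momentum, arXiv:2403.09618, 2024.

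[3] C. Bao, L. Chen, J. Li and D. Sun, On the nonoccurrence of gradient restart in Nesterov accelerated gradient method, arXiv:2610.26546, 2026.

[4] M. Biernacki and J. Krzyż, On the monotonity of certain functionals in the theory of analytic functions, *Ann. Univ. Mariae Curie-Skłodowska Sect. A* 9 (1955) 135–147.

[5] O. Fercoq and Z. Qu, Adaptive restart of accelerated gradient methods under local quadratic growth condition, *IMA J. Numer. Anal.* 39 (2019) 2069–2095.

[6] T. Han and Y. Han, Solving large scale nonlinear equations by a new ODE numerical integration method, *Applied Mathematics* 1 (2010) 222–229.

[7] M.W. Hirsch, C.C. Pugh and M. Shub, *Invariant Manifolds*, Lecture Notes in Mathematics 583, Springer, Berlin, 1977.

[8] X. Hu, S. Pollock, Z. Xue and Y. Zhu, An adaptive framework for first-order gradient methods, arXiv:2602.13620, 2026.

[9] C.T. Kelley and D.E. Keyes, Convergence analysis of pseudo-transient continuation, *SIAM J. Numer. Anal.* 35 (1998) 508–523.

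[10] C.T. Kelley and L.-Z. Liao, Explicit pseudo-transient continuation, *Pacific Journal of Optimization* 9 (2013) 77–91.

[11] S. Maier, C. Castera and P. Ochs, Near-optimal closed-loop method via Lyapunov damping, arXiv:2311.10053, 2023.

[12] T.A. Manteuffel, Adaptive procedure for estimating parameters for the nonsymmetric Tchebychev iteration, *Numer. Math.* 31 (1978) 183–208.

[13] W. Mulder and B. van Leer, Experiments with implicit upwind methods for the Euler equations, *J. Comput. Phys.* 59 (1985) 232–246.

[14] Yu. Nesterov, Gradient methods for minimizing composite functions, *Math. Program.* 140 (2013) 125–161.

[15] B. O'Donoghue and E. Candès, Adaptive restart for accelerated gradient schemes, *Found. Comput. Math.* 15 (2015) 715–732.

[16] B.T. Polyak, Some methods of speeding up the convergence of iteration methods, *USSR Comput. Math. Math. Phys.* 4(5) (1964) 1–17.

[17] W. Su, S. Boyd and E.J. Candès, A differential equation for modeling Nesterov's accelerated gradient method: theory and insights, *J. Mach. Learn. Res.* 17(153) (2016) 1–43.
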